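# The Advantage of Collaboration over Merger for Two Dividend-Paying Insurance Companies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Albrecher, Azcue and Muler showed that two insurers with independent compound Poisson surplus processes, who cover each other's deficits, are worth more than their merger when dividends are equally weighted. We determine how large the ratio of the two optimal values can be. For identical companies we express the ratio, maximized over initial surplus levels, by an explicit integral up to absolute constants. It follows that, for a fixed claim distribution, this ratio is bounded over all other parameters if and only if the claims have finite variance. Its supremum over identical companies with profit margin $\theta$ is
$$\log\tfrac1\theta-\tfrac12\log\log\tfrac1\theta+O(1),\qquad \theta\to0 .$$
For identical companies with exponential claims, the supremum over all parameters is exactly $5/2$. If the companies may differ, the supremum for a joint margin $\theta$ is of order $1/\theta$.

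## 1. Introduction

In the approach of de Finetti [7], an insurer is valued by the largest expected discounted dividends that it can pay before ruin. For a compound Poisson surplus, Gerber [9] proved that a band strategy attains this value, and that one barrier suffices for exponential claims. Avram, Palmowski and Pistorius [3] later expressed the values of barrier strategies through scale functions.

With two companies, one can also ask how they should be organized. Gerber and Shiu [10] compare a merger with two stand-alone diffusion models, and Azcue and Muler [4] compute optimal merger times numerically. Ivanovs and Boxma [13] study survival under mutual deficit coverage. Dividend problems for collaborating diffusions are treated by Gu, Steffensen and Zheng [12], Grandits [11] and Boonen, Dela Vega and Zou [6].

Our starting point is the model of Albrecher, Azcue and Muler [1]. Each company must cover the other's deficit whenever it can. When it cannot, the partner is ruined and the survivor continues alone. Remark 1 of [1] shows that, with equal weights, this arrangement is strictly better than a merger. Lemma 2 there implies that the ratio of the two values is at most $1+(\lambda_1+\lambda_2)/\delta$, where $\lambda_i$ are the claim intensities and $\delta$ is the discount rate. Apart from the numerical example in [1], we know of no other estimate of this ratio.

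In this paper we find the size of the advantage. Let $R$ be the supremum of the ratio over initial surplus levels, and let $\theta$ be the fraction of total premium income that is expected profit. Collaboration adds only one surviving company to the merger, so one might expect $R$ to be bounded for identical companies. For exponential claims this is true, and the best bound is $5/2$ (Proposition 13). In general it holds for a given claim law exactly when that law has finite variance (Theorem 6 and Corollary 7). Our main result (Theorem 12) is that the supremum of $R$ over identical companies with margin $\theta\le1/e$ differs from $\log\frac1\theta-\frac12\log\log\frac1\theta$ by at most an absolute constant. For companies that may differ, the supremum lies between $1/\theta$ and $46/\theta$ (Proposition 14).

The logarithm appears because a late ruin is unlikely but leaves a valuable survivor. These two effects can balance on many scales at once. The second term appears because the survivor earns at half the speed of the merger, and so loses more to discounting. All upper bounds hold over all admissible strategies.

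Section 2 sets up the model. Sections 3 and 4 estimate the one-dimensional value function and the surplus prior to ruin, and Section 5 derives the order of $R$. Sections 6 and 7 prove the two halves of the main result. Sections 8 and 9 treat exponential claims and unequal companies.

## 2. Model

Company $i\in\{1,2\}$ receives premiums at rate $p_i$. Its claims arrive at Poisson rate $\lambda_i$ and have a continuous distribution $F^i$ on $(0,\infty)$ with mean $\mu_i<p_i/\lambda_i$. All arrival processes and claim sizes are independent. The cumulative dividends $L^1,L^2$ are non-decreasing, left-continuous and adapted, and no company pays out more than its surplus.

Let $X_t,Y_t$ be the controlled surpluses, $S_t=X_t+Y_t$ and $\tau=\inf\{t:S_t<0\}$. Before $\tau$, any deficit of one company is paid by the other. At $\tau$, the company hit by the claim is ruined and the other keeps its surplus. Let $V_i^0$ be the stand-alone optimal value functions, equal to zero on $(-\infty,0)$. With weights $1/2$, the optimal value function $V$ of [1] is given by
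$$2V(x,y)=\sup_{L^1,L^2}E_{x,y}\Big[\int_0^\tau e^{-\delta t}\,d(L^1_t+L^2_t)+e^{-\delta\tau}\big(V_1^0(X_\tau)+V_2^0(Y_\tau)\big)\Big].$$
We call the expectation of the last summand the *survivor term*. Let $V_M$ be the optimal value function of the merger, which receives both premiums and pays all claims. Define
$$R=\sup_{x,y\ge0}\frac{2V(x,y)}{V_M(x+y)},\qquad \theta=1-\frac{\lambda_1\mu_1+\lambda_2\mu_2}{p_1+p_2},\qquad \Lambda=\log\frac1\theta .$$
By [1, Remark 1], $R\ge1$. The companies are *identical* if $(p_i,\lambda_i,F^i)=(p,\lambda,F)$ for both $i$.

We work with one Cramér–Lundberg process $Z$ started at $0$, with premium rate $p$, claim measure $\nu=\lambda F$, tail $\bar\nu(z)=\nu(z,\infty)$ and drift $m=EZ_1>0$. Its optimal value function for the discount rate $q$ is $v$. A tilde marks quantities for the rate $2q$.

- For general companies, $Z$ is the merged process and $q=\delta$.
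- For identical companies, we run time at half speed. Then $Z$ is the process of one company, $q=\delta/2$ and $V_i^0=\tilde v\le v$.

In both cases $V_M=v$ and $m/p=\theta$.

Write $s=x+y$, $L=L^1+L^2$ and $\Xi=S_{\tau-}$, so that $S=s+Z-L$. The strategy $L$ may depend on which company each claim belongs to. These labels can be generated from $Z$ by independent randomization, so $L$ is worth at most $v(s)$. The survivor owns at most $\Xi$, and hence
$$2V(x,y)\le v(s)+\sup_L E\big[e^{-q\tau}\max_iV_i^0(\Xi)\big].\tag{1}$$
For identical companies, the compensation formula shows that the survivor term equals
$$E\int_0^\tau e^{-qt}\,\bar\nu(S_t)\,\frac{\tilde v(X_t)+\tilde v(Y_t)}2\,dt.\tag{2}$$

Functions of the surplus are extended by zero to $(-\infty,0)$, and
$$\mathcal Lh(z)=ph'(z)+\int\big(h(z-u)-h(z)\big)\nu(du)-qh(z).$$

**Lemma 1.** *Let $\iota\in\{0,1\}$. Let $h\ge0$ be $C^1$ on $[0,\infty)$ with $h'\ge\iota$, and let $g\ge0$ be measurable. If $\mathcal Lh+\bar\nu g\le0$ on $[0,\infty)$, then every strategy satisfies*
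$$\iota\,E\int_0^\tau e^{-qt}dL_t+E\big[e^{-q\tau}g(\Xi)\big]\le h(s).$$

*Proof.* This is the usual verification argument. By the change of variables formula,
$$e^{-qt}h(S_t)+\int_0^te^{-qu}\big(\iota\,dL_u+\bar\nu(S_u)g(S_u)\,du\big),$$
stopped at $\tau$, is a supermartingale. Drop the first term, let $t\to\infty$ and apply the compensation formula. $\square$

Below, $C$ denotes an absolute constant that may change from line to line. We do not optimize it.

## 3. One-Dimensional Estimates

The Laplace exponent of $Z$ is
$$\psi(\alpha)=m\alpha+\alpha\int_0^\infty(1-e^{-\alpha u})\bar\nu(u)\,du .$$
Let $\Phi$ be its inverse, put $\ell=1/\Phi(q)$, and define
$$G(z)=z^2\psi(1/z)=mz+\int_0^\infty z(1-e^{-u/z})\bar\nu(u)\,du,$$
$$D(z)=m+\int_z^\infty\bar\nu(u)\,du,\qquad Q(z)=\int(u\wedge z)^2\nu(du)=2\int_0^zu\bar\nu(u)\,du .$$
Both $G(z)$ and $z/G(z)$ are non-decreasing. Since $\frac12(t\wedge1)\le1-e^{-t}\le t\wedge1$, for all $z,\alpha>0$ we have
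$$zD(z)\le2G(z),\qquad Q(z)\le4G(z),\qquad \psi(\alpha)\le\alpha D(z)+\tfrac12\alpha^2Q(z).\tag{3}$$
Also $\psi(2\alpha)\ge2\psi(\alpha)$, and
$$G(\ell)=q\ell^2\ge m\ell,\qquad \ell/2\le\tilde\ell\le\ell,\qquad G(\tilde\ell)\ge G(\ell)/2 .\tag{4}$$

Let $W$ be the $q$-scale function, whose Laplace transform is $1/(\psi(\alpha)-q)$ for $\alpha>\Phi(q)$. Let $\tau_0$ be the ruin time of $s+Z$, and $T_z$ its first passage time above $z$. We use the following standard facts; see [15, Chapter 8], [14] and [3, Proposition 1].

- **(F1)** $W$ is increasing, $W(0)=1/p$ and $W(z)\le e^{z/\ell}/\psi'(1/\ell)$. As $\nu$ has no atoms, $W$ is $C^1$ on $[0,\infty)$ and $\mathcal LW=0$.
- **(F2)** $E_s[e^{-qT_z};T_z<\tau_0]=W(s)/W(z)$ for $0\le s\le z$.
- **(F3)** The barrier strategy at $b$ has value $W(s)/W'(b)$ for $0\le s\le b$.
- **(F4)** The $q$-resolvent of $s+Z$ killed at $\tau_0$ has density $e^{-z/\ell}W(s)-W(s-z)$.
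- **(F5)** The supremum of $Z$ up to an independent exponential time of rate $q$ is exponential with mean $\ell$.

Put $k(z,q)=W'(z)/W(z)$. The first assertion below, the log-concavity of $W$, is known [3, (3.15)].

**Lemma 2.** *The function $k(z,q)$ is non-increasing in $z$, is increasing and concave in $q$, and is at least $\Phi(q)$.*

*Proof.* By $\mathcal LW=0$ and (F2),
$$p\,k(z,q)=q+\int\Big(1-E_0\big[e^{-qT_u};\ \inf_{t\le T_u}Z_t\ge u-z\big]\Big)\nu(du).$$
The expectation is non-decreasing in $z$, and non-increasing and convex in $q$. By (F5) it is at most $e^{-u\Phi(q)}$. Finally, $q+\int(1-e^{-u\Phi(q)})\nu(du)=p\Phi(q)$. $\square$

Part (b) of the next lemma is a version of the classical estimate for renewal functions [5, Proposition III.1].

**Lemma 3.**

*(a) With $k=k(z,q)$, we have $W(z)\ge e^{kz}k/\psi(2k)$. In particular, $W'(z)\ge1/\big(4G(\frac1{2k})\big)$.*

*(b) $W(z)\ge z/(2G(z))$ for $z>0$, and $W(z)\le2e^2z/G(z)$ for $0<z\le\ell$.*

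*(c) $1/(4G(\ell))\le\inf W'\le\min_{[\ell,2\ell]}W'\le e^2/G(\ell)$.*

*(d) For $z\ge0$, we have $z\le v(z)\le z+\ell$ and $v(z)\le W(z)/\inf W'\le4G(\ell)W(z)$. For $z\le\ell$, we have $v(z)\ge e^{-2}G(\ell)W(z)$. In particular, $v(0)\ge e^{-2}\theta\ell$.*

*Proof.* (a) Log-concavity gives $W(u)\le W(z)e^{k(u-z)}$ for all $u$. Taking Laplace transforms at $2k>\Phi(q)$ yields $1/\psi(2k)\le W(z)e^{-kz}/k$.

(b) If $2k\le1/z$, then $\psi(2k)/k\le2G(z)/z$. Otherwise $\psi(2k)/k\le4kG(z)$, while $e^{kz}\ge2kz$. In both cases (a) gives the lower bound. For $z\le\ell$, the transform at $2/z$ gives
$$\frac z2e^{-2}W(z)\le\frac1{\psi(2/z)-q}\le\frac1{\psi(1/z)} .$$

(c) The first inequality follows from (a) and $k\ge1/\ell$. The minimum over $[\ell,2\ell]$ is at most $W(2\ell)/\ell$. Now use (F1) and $\psi'(1/\ell)\ge q\ell$.

(d) Immediate payment gives $v(z)\ge z$. Since $L_t\le z+\sup_{u\le t}Z_u$, (F5) gives $v(z)\le z+\ell$. Lemma 1 applies to $h=W/\inf W'$. The remaining bounds follow from (F3) with a barrier in $[\ell,2\ell]$, part (c) and (4). $\square$

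Starting from zero, neither the dividends nor the surplus can exceed $pt$ by time $t$. Thus we also have
$$v(0)\le pt+P_0(\tau_0>t)\,v(pt)\qquad(t>0).\tag{5}$$

## 4. Surplus Prior to Ruin

The bounds in this section hold for every strategy and every initial surplus $s$. The first is the argument behind Doob's $L\log L$ inequality.

**Lemma 4.** *(a) For $z\ge s$, we have $E[e^{-q\tau};\Xi>z]\le W(s)/W(z)\le v(s)/v(z)$. For $f\in\{W,v\}$ and $c>0$,*
$$E\big[e^{-q\tau}(f(\Xi)\wedge c)\big]\le f(s)\Big(1+\log^+\frac c{f(s)}\Big).$$

*(b) $E[e^{-q\tau}\,\Xi;\ \Xi>\ell]\le4e^2v(s)$.*

*Proof.* (a) On $\{\Xi>z\}$ we have $T_z<\tau\le\tau_0$, so (F2) applies. Paying nothing until $T_z$ shows that $v(s)\ge v(z)W(s)/W(z)$. Hence $E[e^{-q\tau};f(\Xi)>w]\le1\wedge(f(s)/w)$. Integrate over $w\in(0,c)$.

(b) By (3), $\bar\nu(\ell)\le Q(\ell)/\ell^2\le4q$. By compensation, the expectation is therefore at most
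$$4q\,E\int_0^{\tau_0}e^{-qt}(s+Z_t)\,dt.$$
For $s\le\ell$, (F4) bounds this by $4q\ell^2W(s)\le4e^2v(s)$. For $s>\ell$, (F5) bounds it by $4(s+\ell)\le8v(s)$. $\square$

Part (a) allows ruin to contribute on every scale. The next estimate counts each scale only according to the frequency of claims of that size. Define
$$J(a)=\int_a^\ell\frac{z\bar\nu(z)}{G(z)}\,dz .$$

**Proposition 5.** *For $0\le a\le\ell$,*
$$E\big[e^{-q\tau}v(\Xi);\ \Xi>a\big]\le C\big(1+J(a/2)\big)v(s).$$

*Proof.* On $\{\Xi>\ell\}$ we have $v(\Xi)\le2\Xi$, and Lemma 4(b) applies. If $s>\ell$, the event $\{\Xi\le\ell\}$ contributes at most $v(s)$. By Lemma 3(d), it remains to prove
$$E\big[e^{-q\tau}W(\Xi);\ a<\Xi\le\ell\big]\le C\big(1+J(a/2)\big)W(s).\tag{6}$$

Let $\Gamma(z)=\int(W(z)-W(z-u))^2\nu(du)$. We first show that
$$\bar\nu(z)W(z)\le C\,D(z/2)\,\Gamma(z)\qquad(0<z\le\ell).\tag{7}$$
We omit the argument $z$. Since $\Gamma\ge\bar\nu W^2$, inequality (7) holds if $WD\ge1/4$. If $WD<1/4$, Lemma 3(a) and (3) give $e^{kz}\le2WD+2WkQ$, so $WkQ\ge e^{kz}/4$. By log-concavity,
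$$W(z)-W(z-u)\ge W\big(1-e^{-k(u\wedge z)}\big)\ge Wke^{-kz}(u\wedge z).$$
Therefore
$$\Gamma\ge W^2k^2e^{-2kz}Q\ge\frac1{16Q}\ge\frac W{128e^2z},$$
where the last step uses (3) and Lemma 3(b). Since $z\bar\nu(z)\le2D(z/2)$, this proves (7).

Let $f$ be the concave non-decreasing $C^1$ function with $f(0)=0$ that is constant on $[W(\ell),\infty)$ and satisfies
$$f''=-D(a/2)\ \text{ on }(0,W(a)),\qquad f''(W(z))=-D(z/2)\ \text{ for }a<z<\ell .$$
Put $h=f\circ W$, $w=W(z)$ and $w_u=W(z-u)$. As $\mathcal LW=0$,
$$\mathcal Lh(z)=-q\big(f(w)-wf'(w)\big)+\int\big(f(w_u)-f(w)-f'(w)(w_u-w)\big)\nu(du).$$
Both terms are non-positive. For $a<z\le\ell$ we have $f''\le-D(z/2)$ on $(0,w)$, so the integral is at most $-\frac12D(z/2)\Gamma(z)$. By (7) and Lemma 1, the left side of (6) is at most $Ch(s)\le Cf'(0)W(s)$. Integration by parts gives
$$f'(0)=W(\ell)D(\ell/2)+\int_{a/2}^{\ell/2}\bar\nu(u)W(2u)\,du\le8e^2+4e^2J(a/2),$$
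again by (3) and Lemma 3(b). $\square$

## 5. Order of the Advantage

The companies are identical in Sections 5–8.

**Theorem 6.** *For identical companies with Laplace exponent $\psi$, let*
$$J=J(0)=\int_0^{1/\Phi(\delta/2)}\frac{\lambda(1-F(z))}{z\,\psi(1/z)}\,dz .$$
*There is an absolute constant $C$ such that*
$$\frac{1+J}C\le\frac{2V(0,0)}{V_M(0)}\le R\le C(1+J).$$

*Proof.* The upper bound follows from (1) and Proposition 5 with $a=0$. The event $\{\Xi=0\}$ contributes at most $v(0)\le v(s)$.

For the lower bound, start at $(0,0)$ and pay nothing before $\tau$. One of $X_t,Y_t$ is at least $S_t/2$, so (2) and (F4) give
$$2V(0,0)\ge\frac1{2ep}\int_0^\ell\bar\nu(z)\,\tilde v(z/2)\,dz .$$
For $z\le\ell$, Lemma 3(b),(d) and (4) give $\tilde v(z/2)\ge G(\ell)z/(8e^2G(z))$. Since $v(0)\le4G(\ell)/p$, the ratio at the origin is at least $J/(64e^3)$. It is also at least $1$ by [1, Remark 1]. $\square$

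**Corollary 7.** *Fix $F$. For identical companies, the supremum of $R$ over all admissible $p,\lambda,\delta$ is finite if and only if $F$ has finite variance.*

*Proof.* Let $G_0(z)=G(z)-mz$. Letting first $\delta\downarrow0$ and then $m\downarrow0$ shows that
$$\sup J=I:=\int_0^\infty\frac{u\bar\nu(u)}{G_0(u)}\,du ,$$
which depends only on $F$. Both $G_0(u)$ and $u/G_0(u)$ are non-decreasing. Hence $u/G_0(u)\le(u\vee1)/G_0(1)$, and finite variance implies $I<\infty$.

The converse is an integral test of the type used by Erickson [8]. Suppose that the variance is infinite, so that $G_0(z)\to\infty$. For every $z$,
$$1=\int_0^\infty\frac{z(1-e^{-u/z})}{G_0(z)}\,\bar\nu(u)\,du .$$
The fraction tends to zero as $z\to\infty$, and it is at most $(u\wedge z)/G_0(z)\le u/G_0(u)$. If $I$ were finite, dominated convergence would give $1=0$. $\square$

**Remark 8.** Take $\lambda=1$ and Pareto claims with $1-F(z)=(1+z)^{-\beta}$, $1<\beta<2$. Then $G(z)$ is of order $mz+z^{2-\beta}$ for $z\ge1$. For each $\theta\le1/e$ and all sufficiently small $\delta$, Theorem 6 shows that $R$ is of order $\log(1/\theta)$, with constants depending on $\beta$.

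## 6. Upper Bound for a Given Margin

**Proposition 9.** *Identical companies satisfy $R\le\Lambda+35$. If $\theta\le1/e$, they also satisfy*
$$R\le\Lambda-\tfrac12\log\Lambda+C .$$

*Proof.* Lemma 3(d) gives $v(z)\le (v(z)\wedge2\ell)+z1_{\{z>\ell\}}$ and $v(s)\ge e^{-2}\theta\ell$. By (1) and Lemma 4,
$$R\le2+\log(2e^2/\theta)+4e^2\le\Lambda+35.$$

For the second bound, let $b$ minimize $\tilde W'$ on $[0,\infty)$. Such a point exists because $\tilde W'$ is continuous and tends to infinity. Put
$$K=\frac1{k(b,2q)}\le\ell,\qquad \eta=\frac K\ell .$$
By (F3) and Lemma 3(d), $\tilde v(b)=K$ and $\tilde v\le K\tilde W/\tilde W(b)$.

*Step 1: consequences of the choice of $b$.* By Lemma 3(a),(c) and (4),
$$\frac1{4G(K/2)}\le\tilde W'(b)\le\frac{2e^2}{G(\ell)} .$$
Lemma 2 gives $W\le\tilde W$. Using (3) and (4), we obtain
$$J(K/2)\le\frac{Q(\ell)}{2G(K/2)}\le16e^2,\qquad pW(b)\le pK\tilde W'(b)\le\frac{2e^2\eta}\theta .\tag{8}$$

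*Step 2: the effect of doubling the discount rate.* Let $r=\psi(2/K)=4G(K/2)/K^2$, so that $r\le4q/\eta^2$. By Lemma 2, $k(b,r)\ge2/K>k(b,2q)$, and hence $r>2q$. Concavity gives
$$\frac{k(b,2q)-k(b,q)}q\ge\frac{k(b,r)-k(b,2q)}{r-2q}\ge\frac1{Kr}.$$
Thus $Kk(b,q)\le1-\eta^2/4$. By (F3),
$$K\frac{W(s)}{W(b)}=Kk(b,q)\frac{W(s)}{W'(b)}\le\Big(1-\frac{\eta^2}4\Big)v(s)\qquad(s\le b).\tag{9}$$

*Step 3: the survivor term.* For $z\le b$, (F2) gives $\tilde W(z)/\tilde W(b)\le W(z)/W(b)$. For $b<z\le K$, log-concavity gives $\tilde W(z)/\tilde W(b)\le e$. Therefore
$$\tilde v(z)\le K\,\frac{W(z)\wedge W(b)}{W(b)}+eK1_{\{z>b\}}+v(z)1_{\{z>K\}} .$$
Insert this in (1). By Proposition 5 and (8), the last term contributes at most $Cv(s)$.

If $s>b$, the first two terms contribute at most $(1+e)K\le(1+e)v(s)$. If $s\le b$, then Lemma 4(a), (8) and (9) bound their contribution by
$$K\frac{W(s)}{W(b)}\big(1+e+\log(pW(b))\big)\le\Big(1-\frac{\eta^2}4\Big)\big(\Lambda+\log\eta+C\big)\,v(s).$$
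With $t=\eta^2\Lambda$,
$$\Big(1-\frac{\eta^2}4\Big)(\Lambda+\log\eta)=\Lambda-\tfrac12\log\Lambda+\Big(\tfrac12\log t-\frac t4\Big)+\frac{\eta^2}4\log\frac1\eta .$$
The last two terms are bounded above for $t>0$ and $0<\eta\le1$. $\square$

## 7. A Multi-Scale Example

Fix $\theta\le1/e$ and set
$$q=\frac1\Lambda,\qquad\delta=2q,\qquad\gamma=\sqrt q,\qquad m=\frac\gamma{20},\qquad p=\frac m\theta,\qquad\pi=\frac32+m .$$
Assume for now that $p>\pi$. For an integer $N$ and $0<\varepsilon<1$, let
$$\pi_j=p\,(\pi/p)^{(j-1)/N},\qquad c_j=\pi_j-\pi_{j+1},\qquad\varepsilon_j=\varepsilon^{N+1-j}.$$
Each company has premium rate $p$ and the following independent claim streams:

- *large claims*, uniform on $[1,2]$, with intensity $1$;
- *small claims of type $j$*, for $j=1,\dots,N$, exponential with mean $\varepsilon_j$, with intensity $c_j/\varepsilon_j$.

The small claims cost $p-\pi$ per unit time, so the drift is $m$ and the margin is $\theta$. We let $\varepsilon\to0$ with $\theta$ and $N$ fixed.

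We use two consequences of the Pollaczek–Khinchine formula [2, Chapter IV]. A Cramér–Lundberg process $B$ started at zero, with premium rate $p$, drift $\beta>0$ and variance rate $\sigma^2$, satisfies
$$P(\inf B\ge0)=\beta/p,\qquad E[-\inf B]=\sigma^2/(2\beta).\tag{10}$$

**Lemma 10.** $\displaystyle\limsup_{\varepsilon\to0}V_M(0)\le\frac\pi p\cdot\frac\pi{1+q}$.

*Proof.* Let $\mathcal L_0$ be the operator $\mathcal L$ for premium rate $\pi$ and large claims only, and let $U$ be a large claim. Put $w_0=\pi/(1+q)\ge3/4$ and
$$f(z)=\frac{1-e^{-\gamma(z+1)}}{20\gamma}\quad(z\ge-1).$$
Let $\chi(z)=3z^2-2z^3$ on $[0,1]$ and $\chi=1$ on $[1,\infty)$. For $z\ge0$ define
$$w(z)=(z+w_0)+\chi(z)f(z).$$
Then $w'\ge1$. We check that $\mathcal L_0w\le0$, treating the two summands separately.

For $z\le1$, the first summand contributes $-(1+q)z$. The second contributes at most $\pi(\chi f)'(z)\le2\cdot\frac{9z}{20}\le z$.

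For $z\ge1$, the first summand contributes at most $m+E[U-z-w_0;U>z]$. This is at most $m$, because the mean excess of $U$ over $z$ is at most $1/2$. For the second, note that $\chi f\le f$ on $[-1,\infty)$ and
$$Ee^{\gamma U}-1-\pi\gamma\ge\tfrac76\gamma^2-m\gamma\ge q.$$
Its contribution is therefore at most
$$-\frac{e^{-\gamma(z+1)}\big(Ee^{\gamma U}-1-\pi\gamma\big)+q\big(1-e^{-\gamma(z+1)}\big)}{20\gamma}\le-\frac q{20\gamma}=-m .$$

On $[0,\infty)$, the derivative $w'$ is bounded and Lipschitz, and $w\ge3/4$. So there is a constant $C_0$, independent of $\varepsilon$, such that
$$w(z-u)-w(z)+uw'(z)\le C_0u^2\qquad(z,u\ge0).$$
The measure of small claims has first moment $p-\pi$ and second moment at most $2p\varepsilon$. Hence $\mathcal Lw\le2pC_0\varepsilon$, and Lemma 1 gives $v\le w+2pC_0\varepsilon/q$.

Let $B$ be premiums minus small claims. It has drift $\pi$ and variance rate $O(\varepsilon)$. For fixed $t>0$, Chebyshev's inequality and (10) show that $B$ is negative after time $t$ with probability tending to zero. Thus $\limsup P_0(\tau_0>t)\le\pi/p$. By (5),
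$$\limsup_{\varepsilon\to0} v(0)\le pt+\frac\pi p\,w(pt).$$
Let $t\to0$. $\square$

**Lemma 11.** $\displaystyle\liminf_{\varepsilon\to0}2V(0,0)\ge\frac\pi p\cdot\frac\pi{1+2q}\sum_{j=1}^N\frac{c_j}{c_j+\pi_j}$.

*Proof.* We use the original time scale. Put $a_j=\varepsilon_j\sqrt\varepsilon$. We first show that
$$\liminf_{\varepsilon\to0}\tilde v(a_j)\ge\frac\pi{\pi_j}\cdot\frac\pi{1+2q}.\tag{11}$$

Let $B$ again be premiums minus small claims. By the Pollaczek–Khinchine formula, $-\inf B$ is a sum generated by independent trials. Each trial ends the sum with probability $\pi/p$, or adds an exponential variable of mean $\varepsilon_i$ with probability $c_i/p$. With probability
$$\frac{\pi}{\pi+c_j+\dots+c_N}=\frac\pi{\pi_j},$$
no summand has $i\ge j$. The summands with $i<j$ have total mean $O(\varepsilon\varepsilon_j)=o(a_j)$. Hence $\liminf P(a_j+\inf B\ge0)\ge\pi/\pi_j$.

Fix $0<t<1$, and let a stand-alone company pay dividends at rate $\pi<p$ during $[t,1/t]$. With probability tending to one, $|B_u-\pi u|\le\pi t$ for all $u\le1/t$. If also $a_j+\inf B\ge0$, the company survives until the earlier of $1/t$ and its first large claim. Large claims are independent of $B$, so
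$$\liminf_{\varepsilon\to0}\tilde v(a_j)\ge\frac\pi{\pi_j}\int_t^{1/t}\pi e^{-(1+2q)u}\,du .$$
Letting $t\to0$ proves (11).

Now start both companies at zero and pay nothing before $\tau$. Fix $j$, and let $B^i$ be the premiums of Company $i$ minus its claims of types below $j$. This process has drift $\pi_j$ and variance rate $O(\varepsilon\varepsilon_j)$. Let $T$ be the first arrival time, at either company, of any other claim. The time, type and size of that claim are independent of $(B^1,B^2)$. As $\varepsilon\to0$:

- the claim has type $j$ with probability tending to one;
- $T/\varepsilon_j$ converges in law to an exponential variable of rate $2c_j$;
- $(B^i_T-\pi_jT)/\varepsilon_j$ and $(\inf B^i)/\varepsilon_j$ tend to zero in probability.

Let $A_j$ be the event that $B^1+B^2$ is never negative, and that the claim at $T$ has type $j$ and exceeds $B^1_T+B^2_T$. By (10) and the three limits,
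$$P(A_j)\to\frac{\pi_j}p\cdot\frac{c_j}{c_j+\pi_j}.$$
On $A_j$ we have $\tau=T$, and ruin is caused by a claim of type $j$. In particular, the events $A_j$ are disjoint.

The net amount transferred from Company 1 to Company 2 increases only when the surplus of Company 2 is reset to zero. It therefore never exceeds $-\inf B^2$ before $T$. Thus $X_{T-}\ge B^1_T+\inf B^2$ on $A_j$, and symmetrically for $Y$. Apart from an event of vanishing probability, the survivor on $A_j$ owns at least $a_j$. Since $e^{-\delta T}\to1$ in probability, (11) shows that $A_j$ contributes at least
$$\frac{\pi_j}p\cdot\frac{c_j}{c_j+\pi_j}\cdot\frac\pi{\pi_j}\cdot\frac\pi{1+2q}-o(1)$$
to the survivor term. Sum over $j$. $\square$

**Theorem 12.** *Let $R^*(\theta)$ be the supremum of $R$ over all pairs of identical companies with margin $\theta$ and all $\delta>0$. There is an absolute constant $C$ such that, for $0<\theta\le1/e$,*
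$$-5\le R^*(\theta)-\Big(\log\frac1\theta-\frac12\log\log\frac1\theta\Big)\le C .$$

*Proof.* The upper bound is Proposition 9. In the example, $c_j/\pi_j=1-(\pi/p)^{1/N}$, so the sum in Lemma 11 tends to $\log(p/\pi)$ as $N\to\infty$. Since $\log(p/\pi)\le\Lambda=1/q$, Lemmas 10 and 11 give
$$R^*(\theta)\ge\frac{1+q}{1+2q}\log\frac p\pi\ge\log\frac p\pi-1 .$$
If $p\le\pi$, the bound $R^*(\theta)\ge\log(p/\pi)-1$ is trivial. Finally, $\log(p/\pi)=\Lambda-\frac12\log\Lambda-\log(20\pi)$ and $20\pi=30+\gamma\le31$. $\square$

## 8. Exponential Claims

Identical companies with exponential claims are the setting of the numerical example in [1]. Here the best constant can be found exactly.

**Proposition 13.** *For identical companies with exponential claims,*
$$2V(x,y)\le\tfrac32V_M(x+y)+V_M(0).$$
*The supremum of $R$ over all such models is $5/2$.*

*Proof.* By scaling, assume that the mean claim is $1$. A barrier strategy at the minimizer of $W'$ is optimal [9]. Moreover, $W'$ is a positive combination of $e^{z/\ell}$ and $e^{-\rho z}$ for some $0<\rho<1$. Hence $v$ is concave and $e^zv'(z)$ is increasing. Put $v_0=v(0)$ and $v_1=v'(0)$, so that $pv_1=(\lambda+q)v_0$. Concavity gives
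$$\tfrac12\big(\tilde v(X_t)+\tilde v(Y_t)\big)\le v_0+\tfrac12v_1S_t .$$

Direct computation gives $\mathcal L1\le-(\lambda+q)e^{-z}$ and $\mathcal L(1-e^{-z})\le(p-\lambda z)e^{-z}$. Thus $h(z)=\frac32v_0+\frac12v_1(1-e^{-z})$ satisfies
$$\mathcal Lh(z)\le-\lambda e^{-z}\big(v_0+\tfrac12v_1z\big).$$
By (2) and Lemma 1, the survivor term is at most $h(s)$. Since $v_1(1-e^{-s})\le v(s)-v_0$, we have $h(s)\le v_0+\frac12v(s)$. This proves the inequality, and hence $R\le5/2$.

For sharpness, take $\lambda=1$ and $p=1+q$. Then $\mathcal L(z+1)=-qz$, so $v(0)\le1$. Paying out the surplus and all premiums shows that $\tilde v(z)\ge z+\frac{1+q}{1+2q}$.

Fix $\varphi>0$ and let $r=\psi(\varphi)-q$, which tends to $\varphi^2/(1+\varphi)$ as $q\to0$. Start at $(0,0)$. Let the companies pay nothing until an independent exponential time of rate $r$, and pay out their surpluses then if $\tau$ has not occurred. This is a mixture of admissible strategies. By (2), and by (F4) at the rate $q+r$,
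$$2V(0,0)\ge\frac1p\int_0^\infty e^{-\varphi z}\Big(rz+e^{-z}\Big(\frac z2+\frac{1+q}{1+2q}\Big)\Big)dz .$$
As $q\to0$, the right side tends to $\frac2{1+\varphi}+\frac1{2(1+\varphi)^2}$. Let $\varphi\to0$. $\square$

## 9. Unequal Companies

Without symmetry, the survivor can be a much safer business than the merger, and the logarithmic bound fails.

**Proposition 14.** *For $0<\theta<1$, the supremum of $R$ over all pairs of companies with joint margin $\theta$ and all $\delta>0$ lies in $[1/\theta,\,46/\theta]$. The lower bound holds even if both companies have exponential claims of mean $1$.*

*Proof.* Here $Z$ is the merged process and $q=\delta$. Its Laplace exponent dominates that of each company, so Lemma 3(d) gives $V_i^0(z)\le z+\ell$. By (1), Lemma 4(b) and $v(s)\ge e^{-2}\theta\ell$,
$$2V(x,y)\le v(s)+2\ell+4e^2v(s)\le\frac{46}\theta\,v(s).$$

For the lower bound, take exponential claims of mean $1$ and, for small $\varepsilon>0$,
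$$p_1=\theta,\qquad\lambda_1=\varepsilon,\qquad p_2=1-\theta,\qquad\lambda_2=1-\theta-\varepsilon .$$
The merger does not depend on $\varepsilon$, and it has $p=1$ and $m=\theta$. Start at $(0,0)$ and pay out all premiums. If the first claim hits Company 2, then Company 1 survives, so
$$2V(0,0)\ge\frac{1-\theta-\varepsilon}{1-\theta+\delta}\cdot\frac\theta{\varepsilon+\delta}.$$
As first $\varepsilon\to0$ and then $\delta\to0$, the right side multiplied by $\delta$ tends to $\theta$.

On the other hand, $\delta\ell\to m=\theta$. By (5) and Lemma 3(d),
$$\limsup_{\delta\to0}\delta V_M(0)\le\theta\,P_0(\tau_0>t)\qquad\text{for every }t>0.$$
By (10), the right side tends to $\theta^2$ as $t\to\infty$. The supremum of $R$ is therefore at least $1/\theta$. $\square$

## References

[1] H. Albrecher, P. Azcue and N. Muler. Optimal dividend strategies for two collaborating insurance companies. *Adv. Appl. Probab.* 49(2):515–548, 2017. Statement numbers refer to the May 2015 version, arXiv:1505.03980.

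[2] S. Asmussen and H. Albrecher. *Ruin Probabilities*. World Scientific, second edition, 2010.

[3] F. Avram, Z. Palmowski and M. R. Pistorius. On the optimal dividend problem for a spectrally negative Lévy process. *Ann. Appl. Probab.* 17(1):156–180, 2007.

[4] P. Azcue and N. Muler. A multidimensional problem of optimal dividends with irreversible switching: a convergent numerical scheme. arXiv:1804.02547, 2018.

[5] J. Bertoin. *Lévy Processes*. Cambridge University Press, 1996.

[6] T. J. Boonen, E. J. C. Dela Vega and B. Zou. Optimal dividend, reinsurance, and capital injection strategies for an insurer with two collaborating business lines. arXiv:2508.08130, 2025.

[7] B. de Finetti. Su un'impostazione alternativa della teoria collettiva del rischio. *Trans. XVth Int. Congress of Actuaries* 2:433–443, 1957.

[8] K. B. Erickson. The strong law of large numbers when the mean is undefined. *Trans. Amer. Math. Soc.* 185:371–381, 1973.

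[9] H. U. Gerber. Entscheidungskriterien für den zusammengesetzten Poisson-Prozess. *Schweiz. Aktuarver. Mitt.*, 185–227, 1969.

[10] H. U. Gerber and E. S. W. Shiu. On the merger of two companies. *N. Am. Actuar. J.* 10(3):60–67, 2006.

[11] P. Grandits. A two-dimensional dividend problem for collaborating companies and an optimal stopping problem. *Scand. Actuar. J.* 2019(1):80–96.

[12] J.-W. Gu, M. Steffensen and H. Zheng. Optimal dividend strategies of two collaborating businesses in the diffusion approximation model. *Math. Oper. Res.* 43(2):377–398, 2018.

[13] J. Ivanovs and O. Boxma. A bivariate risk model with mutual deficit coverage. arXiv:1501.02927, 2015.

[14] A. Kuznetsov, A. E. Kyprianou and V. Rivero. The theory of scale functions for spectrally negative Lévy processes. arXiv:1104.1280, 2011.

[15] A. E. Kyprianou. *Fluctuations of Lévy Processes with Applications*. Springer, second edition, 2014.
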